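# The exact rate of convex optimization over evolutionary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast agents solve a convex allocation problem by exchanging marginal costs over an undirected graph whose links are active with state-dependent probabilities in $[p,1]$. On a static graph the optimality gap decays as $1/t$. On an evolutionary graph, in the limit of small step-sizes, the best exponent valid for all network sizes is $2\sqrt p/(1+p)<1$. The upper bound holds for every connected graph and link rule. The lower bound holds on stars with vector-valued states, under a prisoner's dilemma link rule with large rewards. For average consensus the exponent improves to $4\sqrt p/(1+\sqrt p)^2$, which is optimal when links carry matrix weights. A correction that needs no communication restores the rate $1/t$. The same method shows that gradient descent with relative gradient error $\kappa<1$ and constant step at most $1/L$ has dimension-free worst-case rate $\Theta(k^{-\sqrt{1-\kappa^2}})$ on $L$-smooth convex functions.

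## I. Introduction

*Evolutionary graphs* model networks whose members decide for themselves which links to keep. Smyrnakis, Freris and Tembine [1] let a prisoner's dilemma set the link probabilities and proved average consensus at an exponential rate governed by the algebraic connectivity. They proposed multi-agent optimization over such graphs as a next step. Asymptotic convergence is known for other state-dependent topologies as well [2], [3].

*Multi-agent optimization* has a classical protocol in which neighbors trade resources until their marginal costs agree [4], [5]. Linear consensus is its quadratic case. On a static graph the optimality gap is $O(R^2/t)$, where $R$ is the initial distance to a solution, measured by flows. The $O(1/t)$ bounds for time-varying graphs [6], [7] use instead the radius of a sublevel set, which may be much larger or infinite.

*Gradient methods with a changing metric* meet the same obstacle. Bounds in terms of the initial distance require the changes of metric to be summable, as in [8]. A changing metric of bounded condition number is equivalent to a relative error in the gradient. Such errors preserve linear convergence under strong convexity [9], and worst-case gradient norms on convex functions are studied in [10]. To our knowledge, the rate of the function value in terms of the initial distance has not been determined.

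In this paper, we show that the exponent itself changes, and we compute it.

| Problem | Static exponent | Exact worst-case exponent | Theorems |
|---|---|---|---|
| Convex allocation, link probabilities in $[p,1]$, small steps | $1$ | $2\sqrt p/(1+p)$ | 1, 4 |
| Consensus, matrix weights with spectrum in $[p,1]$, continuous time | $1$ | $4\sqrt p/(1+\sqrt p)^2$ | 1, 5 |
| Gradient descent, relative error $\kappa$, step at most $1/L$ | $1$ | $\sqrt{1-\kappa^2}$ | 3, 6 |

The worst case is taken over all sizes and dimensions. For the rule of [1], where $p=1/2$, the first exponent is $2\sqrt2/3$. No bound of order $R^2/t$ holds, even with a factor polynomial in the size of the problem (Corollary 1). We also give a modified protocol that recovers this order under every link rule with probabilities at least $p$ (Theorem 2).

Several tools are borrowed. We combine a Lyapunov function with a sector condition, as in [11]. Tracking a decaying error together with a growing norm recalls the analysis of greedy approximation [12], where unusual exponents also occur [13]. Our correction is related to the relaxed greedy algorithm [12] and to Halpern's anchoring [14]. Smooth worst-case functions built from convex hulls appear in [15].

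Sec. II collects background and Sec. III defines the model. Sec. IV proves the upper bounds, Sec. V constructs matching examples, and Sec. VI concludes.

## II. Preliminaries

Boldface denotes vectors stacked over nodes or edges, and $\|\cdot\|$ is the Euclidean or Hilbert norm.

### A. Graph theory

Let $\mathcal G'=(\mathcal V,\mathcal E')$ be the undirected graph of feasible links, with $n$ nodes and maximum degree $d$. Nodes and edges carry vectors in $\mathbb R^m$. Orient the edges arbitrarily and set $(\mathsf B\mathbf y)_e=y_i-y_j$ for $e=(i,j)$. Then $\mathsf B^\top\mathsf B$ is the Laplacian and $\|\mathsf B\|^2\le2d$. If $\mathcal G'$ is connected, the range of $\mathsf B^\top$ consists of the vectors whose blocks sum to zero.

### B. Convexity

We use the following standard facts [16]. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. A convex $L$-smooth function $F$ satisfies

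$$\tfrac1{2L}\|\nabla F(z')-\nabla F(z)\|^2\le F(z')-F(z)-\langle\nabla F(z),z'-z\rangle\le\tfrac L2\|z'-z\|^2.\tag{1}$$

The subdifferential of a proper closed convex function $F$ is monotone. Its *Moreau envelope* $F^\eta(x)=\min_z\{F(z)+\|x-z\|^2/2\eta\}$ is convex and $1/\eta$-smooth. Moreover, $y=\nabla F^\eta(x)$ is a subgradient of $F$ at $x-\eta y$. If $F$ is Lipschitz, then $F^\eta\to F$ uniformly as $\eta\to0$.

For a nonempty closed convex set $\mathcal C$, the function $z\mapsto\max_{g\in\mathcal C}\{\langle g,z\rangle-\eta\|g\|^2/2\}$ is convex and $1/\eta$-smooth. Its gradient is the projection of $z/\eta$ onto $\mathcal C$.

### C. The sector condition

Fix $p\in(0,1)$. Two vectors satisfy

$$\langle u-pg,\,u-g\rangle\le0\tag{2}$$

if and only if $u=Wg$ for a symmetric $W$ with spectrum in $[p,1]$. One direction holds because $(W-pI)(W-I)\preceq0$. Conversely, (2) says that $\|u-\frac{1+p}2g\|\le\frac{1-p}2\|g\|$. We may then take $W-\frac{1+p}2I$ to be a reflection multiplied by a number in $[0,\frac{1-p}2]$.

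## III. Problem formulation

Agent $i$ holds resources $x_i\in\mathbb R^m$ and has a private cost $f_i$, with *marginal cost* $y_i=\nabla f_i(x_i)$. The network seeks to minimize $f(\mathbf x)=\sum_if_i(x_i)$ subject to $\sum_ix_i=\sum_ix_{i,0}$.

**Assumption 1.** The graph $\mathcal G'$ is connected, and each $f_i$ is convex and $L$-smooth. The problem has a solution, and the deterministic initial state $\mathbf x_0$ is not one.

Let $\chi_{ij,k}=\chi_{ji,k}\in\{0,1\}$ indicate whether a feasible link is active at step $k$. With step-size $\Delta$, the agents run

$$x_{i,k+1}=x_{i,k}+\Delta\sum_{j:(i,j)\in\mathcal E'}\chi_{ij,k}\,(y_{j,k}-y_{i,k}).\tag{3}$$

Let $\mathcal F_k$ be the history before the links of step $k$ are drawn, and put $w_{e,k}=\mathbb P(\chi_{e,k}=1\mid\mathcal F_k)$. The continuous-time model replaces each indicator by its probability:

$$\dot{\mathbf x}_t=-\mathsf B^\top\mathsf W_t\mathsf B\,\mathbf y_t,\qquad\mathsf W_t=\operatorname{diag}(w_{e,t}I).\tag{4}$$

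For $f_i(x)=\|x\|^2/2$ we obtain *consensus*. With $m=1$, (3) is then the iteration simulated in [1].

**Assumption 2.** All link probabilities lie in $[p,1]$. In (4), they are measurable functions of time along the trajectory.

The probabilities may depend on time and on the entire history, and links need not be independent. We say that (4) has *matrix weights* if each block $w_{e,t}I$ is replaced by a symmetric matrix with spectrum in $[p,1]$.

Let $R$ be the least norm of an edge vector $\mathbf h_0$ such that $\mathbf x^*=\mathbf x_0-\mathsf B^\top\mathbf h_0$ is a solution. For example, if one unit must move between two nodes, $R^2$ is their effective resistance. Define the *optimality gap* and the *time scale* of the instance by

$$G_t=f(\mathbf x_t)-f(\mathbf x^*),\qquad\tau=R^2/G_0.$$

Put $\mathbf g=\mathsf B\mathbf y$. Under (4), set $\mathbf u=\mathsf W\mathbf g$ and $\dot{\mathbf h}=-\mathbf u$. Under (3), set $u_{e,k}=\chi_{e,k}g_{e,k}$ and $\mathbf h_{k+1}=\mathbf h_k-\Delta\mathbf u_k$. In both cases $\mathbf x=\mathbf x^*+\mathsf B^\top\mathbf h$ at all times.

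**Proposition 1.** *Let $r=1$ for general costs and $r=2$ for consensus, and let $\zeta=1-\Delta Ld$.*

1. *We have $rG\le\langle\mathbf g,\mathbf h\rangle$, with equality for consensus.*
2. *Under (4), $\dot G=-\langle\mathbf g,\mathbf u\rangle\le0$.*
3. *Under (3), $\|\mathbf u_k\|^2=\langle\mathbf g_k,\mathbf u_k\rangle$ and $G_{k+1}\le G_k-\Delta\zeta\langle\mathbf g_k,\mathbf u_k\rangle$.*
4. *We have $\tau\ge1/(Ld)$.*

*Proof.* Convexity gives $G\le\langle\mathbf y,\mathbf x-\mathbf x^*\rangle=\langle\mathbf g,\mathbf h\rangle$. For consensus, $\mathbf x^*\perp\mathbf x-\mathbf x^*$, so this inner product equals $\|\mathbf x-\mathbf x^*\|^2=2G$. Part 2 is the chain rule. Part 3 follows from $\chi^2=\chi$, (1) and $\|\mathsf B\|^2\le2d$. Finally, optimality gives $\mathsf B\nabla f(\mathbf x^*)=0$, so (1) yields $G_0\le LdR^2$. ∎

**Remark 1.** If $\mathsf W$ is constant, then $tG_t+\frac12\langle\mathbf h_t,\mathsf W^{-1}\mathbf h_t\rangle$ is nonincreasing under (4). This gives the static rate $G_t\le R^2/(2pt)$. The argument fails when $\mathsf W$ changes.

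### A. Evolutionary game

The upper bounds hold for every link rule satisfying Assumption 2. For the main lower bound we use a specific one. Call the last coordinate of $y_i$ the *coordination level* $\ell_i$. For levels in $[0,1]$, set

$$w_{ij}=p+(1-p)\tanh\big(K(\ell_i+\ell_j)\big),\qquad K>0.\tag{5}$$

When $p=1/2$, this is the prisoner's dilemma rule of [1], with $K$ equal to the benefit of cooperation minus its cost.

## IV. Convergence analysis

Write $s=\sqrt p$. For $r>0$, define

$$\alpha(r)=(1-s)^2+2rs,\qquad a(r)=\frac{2rs}{\alpha(r)}.$$

In particular,

$$a(1)=\frac{2\sqrt p}{1+p},\qquad a(2)=\frac{4\sqrt p}{(1+\sqrt p)^2}.$$

The next identity gives the upper bounds. Its equality case leads to the examples of Sec. V.

**Lemma 1.** *Let $\alpha=\alpha(r)$ and $a=a(r)$. For all vectors $g,u,h$, the quantity*

$$Q(g,u,h):=2s\langle g,h\rangle-\alpha\langle g,u\rangle-2\langle u,h\rangle-(1-a)\|h\|^2$$

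*satisfies*

$$(1-a)\,Q(g,u,h)=\langle u-pg,u-g\rangle-\|u-sg+(1-a)h\|^2.$$

*In particular, $Q\le0$ whenever (2) holds.*

*Proof.* We have $\langle u-pg,u-g\rangle-\|u-sg\|^2=-(1-s)^2\langle g,u\rangle$ and $(1-s)^2=(1-a)\alpha$. Expanding the square supplies the terms containing $h$. ∎

**Theorem 1 (Size-free rate).** *Let Assumptions 1 and 2 hold, with $r=1$ for general costs and $r=2$ for consensus.*

*(i) Under (4), with scalar or matrix weights,*

$$G_t\le2G_0\,(1+t/\tau)^{-a(r)}.$$

*(ii) Under (3), if $\Delta Ld\le1/2$, then*

$$\mathbb E\,G_k\le5G_0\,(1+k\Delta/\tau)^{-a(r\zeta)}.$$

*The exponent in (ii) tends to $a(r)$ as $\Delta Ld\to0$.*

*Proof.* (i) Put $\theta=t+\tau$ and

$$V=\alpha\,\theta^aG+\theta^{a-1}\|\mathbf h\|^2.$$

Since $a\alpha=2rs$, Proposition 1 gives

$$\theta^{-a}\dot V=\frac{2rsG}\theta-\alpha\langle\mathbf g,\mathbf u\rangle-\frac{2\langle\mathbf u,\mathbf h\rangle}\theta-\frac{(1-a)\|\mathbf h\|^2}{\theta^2}\le Q(\mathbf g,\mathbf u,\mathbf h/\theta).\tag{6}$$

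By Lemma 1, $V$ is nonincreasing. Hence $\alpha\theta^aG_t\le(\alpha+1)\tau^aG_0$, and the claim follows because $\alpha\ge1$.

(ii) Now let $\alpha=\alpha(r\zeta)$, $a=a(r\zeta)$ and $\theta_k=\tau+k\Delta$. Define

$$H_k=\|\mathbf h_k\|^2+2\Delta G_k,\qquad U_k=\frac\alpha\zeta G_k+\frac{H_k}{\theta_k}.$$

Proposition 1(3) and $\zeta\ge1/2$ imply $H_{k+1}\le H_k-2\Delta\langle\mathbf u_k,\mathbf h_k\rangle$. Therefore

$$\frac{U_{k+1}-U_k}\Delta+\frac{aU_k}{\theta_{k+1}}\le\frac{2rsG_k}{\theta_{k+1}}-\alpha\langle\mathbf g_k,\mathbf u_k\rangle-\frac{2\langle\mathbf u_k,\mathbf h_k\rangle}{\theta_{k+1}}-\frac{(1-a)H_k}{\theta_k\theta_{k+1}}.$$

The right side is at most $Q(\mathbf g_k,\mathbf u_k,\mathbf h_k/\theta_{k+1})$. This is affine in $\mathbf u_k$, and $\mathbb E[\mathbf u_k\mid\mathcal F_k]=\mathsf W_k\mathbf g_k$ satisfies (2). Lemma 1 thus gives $\mathbb EU_{k+1}\le(1-a\Delta/\theta_{k+1})\mathbb EU_k$.

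Since $\sum_{j=1}^k\Delta/\theta_j\ge\log(\theta_{k+1}/\theta_1)$, we obtain

$$\mathbb EU_k\le U_0\Big(1+\frac{k\Delta}{\tau+\Delta}\Big)^{-a}.$$

By Proposition 1(4), $\tau\ge2\Delta$. Hence $U_0\le(\alpha/\zeta+2)G_0$ and $\tau+\Delta\le3\tau/2$. As $\alpha/\zeta\ge1$, the claim follows. ∎

### A. Restoring the static rate

Let each agent move slightly toward its own initial holdings before trading:

$$\tilde{\mathbf x}_k=(1-\lambda_k)\mathbf x_k+\lambda_k\mathbf x_0,\qquad\lambda_k=\frac2{k+2}.$$

The state $\mathbf x_{k+1}$ is then obtained by applying one step of (3) to $\tilde{\mathbf x}_k$. The correction preserves the total resources. It requires neither communication nor knowledge of the link probabilities, which matters when rewards are private.

**Theorem 2 (Anchored protocol).** *Under Assumptions 1 and 2, if $\Delta Ld\le1/2$, then*

$$\mathbb E\,G_k\le\frac{2R^2}{p\,\Delta\,(k+1)}\qquad(k\ge1).$$

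*Proof.* Put $\mathbf z=(1-\lambda_k)\mathbf x_k+\lambda_k\mathbf x^*$ and $\tilde{\mathbf g}=\mathsf B\nabla f(\tilde{\mathbf x}_k)$. Since $\tilde{\mathbf x}_k-\mathbf z=\lambda_k\mathsf B^\top\mathbf h_0$, convexity gives

$$f(\tilde{\mathbf x}_k)\le f(\mathbf z)+\lambda_k\langle\tilde{\mathbf g},\mathbf h_0\rangle\le f(\mathbf x^*)+(1-\lambda_k)G_k+\lambda_kR\|\tilde{\mathbf g}\|.$$

By Proposition 1(3), trading lowers the cost by at least $p\Delta\|\tilde{\mathbf g}\|^2/2$ in conditional expectation. Maximizing over $\|\tilde{\mathbf g}\|$ yields

$$\mathbb EG_{k+1}\le(1-\lambda_k)\mathbb EG_k+\frac{\lambda_k^2R^2}{2p\Delta}.$$

Thus $k(k+1)\mathbb EG_k$ starts at zero and grows by at most $2R^2/(p\Delta)$ per step. ∎

### B. Gradient descent with relative errors

In the variable $\mathbf h$, (4) is a gradient flow with a changing metric. We now treat the general discrete-time method, without any loss in the exponent from the step-size.

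Let $F$ be convex and $L$-smooth on a Hilbert space, with a minimizer within distance $R$ of $z_0$. For $\kappa\in(0,1)$, consider

$$z_{k+1}=z_k-\gamma\big(\nabla F(z_k)+e_k\big),\qquad\|e_k\|\le\kappa\|\nabla F(z_k)\|.\tag{7}$$

By Sec. II-C, this is the same as preconditioning with arbitrary symmetric operators whose spectra lie in $[1-\kappa,1+\kappa]$.

**Theorem 3.** *If $0<\gamma\le1/L$, then for a constant $C_\kappa$ depending only on $\kappa$,*

$$F(z_k)-\min F\le C_\kappa\,\frac{R^2}\gamma\,(1+k)^{-\sqrt{1-\kappa^2}}.$$

*Proof.* After scaling and translating, $\gamma=1$, $F$ is $1$-smooth, $\min F=F(0)=0$ and $\|z_0\|\le R$. Put $a=\sqrt{1-\kappa^2}$ and

$$g_k=\nabla F(z_k),\quad h_k=z_k-g_k,\quad u_k=g_k+e_{k-1},\quad\Phi_k=F(z_k)-\tfrac12\|g_k\|^2.$$

Then $h_{k-1}=h_k+u_k$, so $\|h_{k-1}\|^2\ge\|h_k\|^2+2\langle u_k,h_k\rangle$. Apply the left inequality of (1) with $(z,z')$ equal to $(0,z_k)$, $(z_k,0)$ and $(z_k,z_{k-1})$. This gives

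$$0\le\Phi_k\le\langle g_k,h_k\rangle,\qquad\Phi_k\le\Phi_{k-1}-\langle g_k,u_k\rangle.\tag{8}$$

Let $C=2/(1-\kappa)$, $t_k=k+C/a$ and $U_k=2\Phi_k+\|h_k\|^2/t_k$. Write $t=t_{k-1}$. The preceding inequalities imply

$$U_k-U_{k-1}+\frac atU_k\le\Big[\frac{2a\langle g_k,h_k\rangle}t-2\langle g_k,u_k\rangle-\frac{2\langle u_k,h_k\rangle}t-\frac{(1-a)\|h_k\|^2}{t^2}\Big]+\frac{U_k}{t^2}.$$

For $r=1$ and $p=(1-\kappa)/(1+\kappa)$, we have $a(1)=a$, and the bracket equals $Q((1+\kappa)g_k,u_k,h_k/t)$. By Lemma 1 it is at most

$$\frac{\|e_{k-1}\|^2-\kappa^2\|g_k\|^2}{1-a}\le(1+a)\big(\|g_{k-1}\|^2-\|g_k\|^2\big).$$

Hence $E_k=U_k+(1+a)\|g_k\|^2$ satisfies $E_k-E_{k-1}\le-aU_k/t+U_k/t^2$.

Next let $D_k=2\Phi_k+\kappa\|g_k\|^2$, so that $0\le D_k\le E_k$. From (8) and $2|\langle g_k,e_{k-1}\rangle|\le\kappa(\|g_k\|^2+\|g_{k-1}\|^2)$, we get

$$D_k-D_{k-1}\le-2(1-\kappa)\|g_k\|^2.$$

Set $V_k=E_k+D_k/((1-\kappa)t_k)$. Since $a(1+a)\le2$,

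$$V_k-V_{k-1}\le-\frac atE_k+\frac{V_k}{t^2}\le-\Big(\frac at-\frac C{t^2}\Big)V_k.$$

Each factor $1+a/t-C/t^2$ is at least one and has logarithm $a/t+O(t^{-2})$. Thus $V_k=O(V_0(1+k)^{-a})$, with constants depending only on $\kappa$. Finally, $F(z_k)\le V_k$, and $V_0=O(R^2)$ because $\|g_0\|\le R$ and $\Phi_0\le R^2/2$. ∎

## V. Worst-case examples

We show that all three exponents are exact. In the two network examples, $a$ denotes the relevant exponent and $c_0=(1-a)/4$. Given $T>0$, we want an instance with

$$G_{T\tau}>c_0\,G_0\,(1+T)^{-a}.\tag{9}$$

Put $S=1+T/c_0\le(1+T)/c_0$. Since $G$ is nonincreasing, it suffices to find a time $\bar t$ such that

$$\bar t/\tau>c_0(S-1),\qquad G_{\bar t}/G_0>c_0^{1-a}S^{-a}.\tag{10}$$

Both inequalities are strict, so they survive small perturbations.

### A. Optimization on a star

**Theorem 4.** *Fix $p\in(0,1)$ and let $a=2\sqrt p/(1+p)$. For every $T>0$, there are an instance on a star satisfying Assumption 1 and a constant $K$ with the following properties.*

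- *Both $n$ and $m$ are $O(\log^2(2+T))$, with constants depending only on $p$.*
- *Under (4) with the link rule (5), the coordination levels stay in $[0,1]$ and (9) holds.*
- *For all sufficiently small $\Delta$, the same lower bound holds for $\mathbb E\,G_{\lfloor T\tau/\Delta\rfloor}$ under (3) with rule (5).*

The construction makes a link strong while its flow moves away from the solution and weak while it returns.

*Proof.* **Step 1: a polyhedral trajectory.** For a large integer $N$, define $\sigma$ and $\delta\in(0,1)$ by

$$\sigma=S^{1/N}=1+\frac{1+p}{1-s}\,\delta.$$

Put $\nu=1+\delta$, $\mu=1-s\delta$, $\rho=\sqrt{\mu\nu}$ and $q=\sqrt{\mu/\nu}$. For $k\ge0$ and $e\in\mathbb Z$, let

$$h^k_e=\rho^kq^{|e-k|},\qquad(g^k_e,\,w^k_e)=\begin{cases}(\delta\sigma^{-k}h^k_e/s,\ p),&e\le k,\\(-\delta\sigma^{-k}h^k_e,\ 1),&e>k.\end{cases}$$

Since $\rho q=\mu$ and $\rho/q=\nu$,

$$h^{k+1}_e=h^k_e-\sigma^kw^k_eg^k_e.\tag{11}$$

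Define

$$F_0=\langle g^0,h^0\rangle=\frac{\delta/s-\delta q^2}{1-q^2}=\frac{(1-s)\sigma}{s(1+s)},\qquad F_k=F_0\Big(\frac{\mu\nu}\sigma\Big)^k.$$

The numbers $\beta_1=\delta/F_0$ and $\beta_2=\delta/(sF_0)$ satisfy $1-\beta_1=\nu/\sigma$ and $1-\beta_2=\mu/\sigma$. In particular, both lie in $(0,1)$.

Let $l=|j-k|$. Splitting the sum over $e$ at $j$ and $k$ gives

$$\langle g^j,h^k\rangle=\rho^{j+k}\sigma^{-j}q^l\times\begin{cases}F_0-l\delta,&j\le k,\\F_0+l\delta/s,&j\ge k.\end{cases}$$

Equivalently,

$$\frac{\langle g^j,h^k\rangle}{F_k}=\begin{cases}(1-l\beta_1)(1-\beta_1)^{-l},&j\le k,\\(1+l\beta_2)(1-\beta_2)^l,&j\ge k.\end{cases}$$

By Bernoulli's inequality both expressions are at most one. Equality holds for $j\in\{k-1,k\}$. Consequently the convex function

$$F(h)=\max\{0,\langle g^0,h\rangle,\dots,\langle g^{N-1},h\rangle\}$$

has $F(h^k)=F_k$ for $0\le k\le N$. For $k<N$, the vector $g^k$ is a subgradient of $F$ on the whole segment $[h^k,h^{k+1}]$.

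On each of the sets $\{e\le0\}$ and $\{e\ge N\}$, the vectors $h^0,\dots,h^N,g^0,\dots,g^{N-1}$ are proportional to one another. On each of these sets, $w^k$ is constant for every $k<N$. We may therefore merge each set isometrically into a single coordinate, leaving coordinates $e=0,\dots,N$.

Let $t_k=(\sigma^k-1)/(\sigma-1)$, and let $h_t$ interpolate linearly with $h_{t_k}=h^k$. By (11), this is a subgradient flow of $F$ in which coordinate $e$ has weight $1$ before time $t_e$ and weight $p$ afterwards.

Since $\|h^0\|^2=(\mu+\nu)/((1+s)\delta)$ and $\sigma>\nu>\mu$,

$$\frac{t_NF_0}{\|h^0\|^2}=(S-1)\frac{(1-a)\sigma}{s(\mu+\nu)}>c_0(S-1).\tag{12}$$

Also $\log(\mu\nu/\sigma)=-a\log\sigma+O(\delta^2)$. Taking $N$ to be a sufficiently large multiple of $\log^2(2+T)$ gives

$$F_N/F_0=S^{-a}\,e^{O((\log S)^2/N)}>c_0^{1-a}S^{-a}.\tag{13}$$

**Step 2: the network.** Take a star with hub $\circ$ and leaves $e=0,\dots,N$. States lie in $\mathbb R^{N+1}$, whose standard basis we denote by $b_0,\dots,b_N$. Give the hub the cost $F$. Give leaf $e$ cost zero on the line $\mathbb Rb_e$ and infinite cost elsewhere. For $t_k<t<t_{k+1}$, put

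$$x_\circ=h_t,\qquad x_e=-h_{e,t}\,b_e,\qquad y_\circ=g^k,\qquad y_e=g^k-g^k_eb_e.$$

Each $y_i$ is a subgradient of the cost of agent $i$ at $x_i$. Moreover, (4) holds with the scalar link weights $w^k_e$.

Now replace every cost by its Moreau envelope. The new costs are smooth, nonnegative and zero at the origin. Total resources are zero, so $\mathbf 0$ is a solution and $R\le\|h^0\|$.

Let $\mathbf x^\eta,\mathbf y^\eta$ solve (4) for these costs, with the same initial state and weights. Write $\mathbf x^\eta-\mathbf x=\mathsf B^\top\mathbf v$, where $\mathbf v_0=0$ and $\dot{\mathbf v}=-\mathsf W\mathsf B(\mathbf y^\eta-\mathbf y)$. Between switching times, monotonicity gives the usual Yosida estimate [17]:

$$\frac d{dt}\,\tfrac12\langle\mathbf v,\mathsf W^{-1}\mathbf v\rangle=-\langle\mathbf y^\eta-\mathbf y,\mathbf x^\eta-\mathbf x\rangle\le-\eta\langle\mathbf y^\eta-\mathbf y,\mathbf y^\eta\rangle\le\frac\eta4\|\mathbf y\|^2.$$

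Each of the finitely many switches multiplies the quadratic form by at most $1/p$. Thus $\mathbf x^\eta_{t_N}\to\mathbf x_{t_N}$ as $\eta\to0$.

We have $F^\eta\to F$ uniformly, and the leaf costs are nonnegative and initially zero. Hence $G_0\to F_0$ and $\liminf G_{t_N}\ge F_N$. By (12) and (13), we can fix $\eta>0$ so that (10) holds with $\bar t=t_N$.

**Step 3: the link rule.** Append one more coordinate $\xi$. It costs the hub nothing and costs each leaf $M\xi^2/2$. The coordination levels are then $\ell_\circ=0$ and $\ell_e=M\xi_e$. Choose

$$K=\exp(Mt_N),\qquad\ell_e(0)=\exp\big(M(t_e-t_N)\big)\in(0,1].$$

Under (5), we have $\dot\ell_e=-Mw_e\ell_e$. The levels therefore stay in $[0,1]$, and

$$K\ell_e(t)=\exp\Big(M\Big(t_e-\int_0^tw_e\Big)\Big).$$

Let $M\to\infty$. For $t<t_e$ this expression diverges, so $w_e(t)\to1$ and $\int_0^{t_e}w_e\to t_e$. For $t>t_e$ it then tends to zero, because $w_e\ge p$. Thus $w_e(t)\to p$ for $t>t_e$.

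The weights converge in $L^1[0,t_N]$ to those of Step 2. By Grönwall's inequality, the original coordinates converge to the trajectory of Step 2. The new coordinate adds at most $(N+1)/(2M)$ to $G_0$, at most $(N+1)/M^2$ to $R^2$, and a nonnegative amount to $G_{t_N}$. Hence (10) holds for large $M$.

**Step 4: random links.** Fix this instance. For $\Delta\le1/M$, the levels stay in $[0,1]$ under (3) as well. Up to time $T\tau$, the iterates remain in a bounded set independent of $\Delta$, on which the drift is Lipschitz. The iteration is the Euler scheme for (4) plus martingale increments of size $O(\Delta)$, whose partial sums have second moment $O(\Delta)$. The discrete Grönwall inequality gives $\mathbb E\,G_{\lfloor T\tau/\Delta\rfloor}\to G_{T\tau}$ as $\Delta\to0$. ∎

**Corollary 1.** *Fix $p\in(0,1)$. There is no polynomial $P$ such that $G_t\le P(n,m)R^2/t$ for all instances of (4) with rule (5), even among those with $1$-smooth costs.*

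*Proof.* At $t=T\tau$, Theorem 4 gives $tG_t/R^2>c_0T(1+T)^{-a}$, while $n,m=O(\log^2(2+T))$. Multiplying all costs by a small constant and dividing $K$ by it only rescales time. This makes the costs $1$-smooth and preserves $tG_t/R^2$ at corresponding times. ∎

### B. Consensus on a ring

**Theorem 5.** *Fix $p\in(0,1)$ and let $a=4\sqrt p/(1+\sqrt p)^2$. For every $T>0$, there is an instance of consensus (4) on a ring, with vector-valued states and matrix weights, that satisfies (9).*

*Proof.* Orient the ring cyclically, index its edges by $j\in\mathbb Z_n$, and identify $\mathbb R^{2J}$ with $\mathbb C^J$. Take masses $\pi_l>0$ and $n$-th roots of unity $\omega_l$ for $1\le l\le J$, and put $\lambda_l=|1-\omega_l|^2$. With $\theta=t+\theta_0$, define

$$h_{j,l}=\sqrt{\pi_l/n}\;\theta^{1-a}e^{-s\lambda_l\theta}\,\omega_l^{\,j},\qquad\mathbf x=\mathsf B^\top\mathbf h.$$

Then $\mathbf x^*=0$ and $g_{j,l}=\lambda_lh_{j,l}$. It follows that $\mathbf u:=-\dot{\mathbf h}=s\mathbf g-(1-a)\mathbf h/\theta$.

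Thus (6) is an equality, and the square in Lemma 1 vanishes. We obtain

$$(1-a)\dot V=\theta^a\langle\mathbf u-p\mathbf g,\mathbf u-\mathbf g\rangle,\qquad V=\sum_l\pi_l\,\theta^{1-a}\big(1+\tfrac\alpha2\lambda_l\theta\big)e^{-2s\lambda_l\theta}.$$

All edges contribute equally to this inner product. Whenever $\dot V<0$, every edge therefore satisfies (2), and $\mathbf x$ solves (4) with admissible matrix weights.

For the moment, replace the masses by the density $\lambda^{\varepsilon-a}$ on $(0,\infty)$, where $\varepsilon>0$. Changing variables in the resulting integrals gives

$$V\propto\theta^{-\varepsilon},\qquad G\propto\theta^{-a-\varepsilon},\qquad\frac{\theta G}{\|\mathbf h\|^2}=\frac{1-a+\varepsilon}{4s}>c_0.$$

Choose $\varepsilon$ so that $S^{-\varepsilon}>c_0^{1-a}$. Finite Riemann sums approximate these integrals and their derivatives uniformly on $1\le\theta\le S$. We thus obtain finitely many masses for which, with $\theta_0=1$:

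- $\dot V<0$ on $[\theta_0,S\theta_0]$;
- $\theta G/\|\mathbf h\|^2>c_0$ at $\theta=\theta_0$;
- the value of $G$ at $S\theta_0$ exceeds $c_0^{1-a}S^{-a}$ times its value at $\theta_0$.

These properties persist if we enlarge $\theta_0$ and divide every $\lambda_l$ by the same factor. We may therefore assume $\lambda_l\in(0,4)$. They also persist when each $\lambda_l$ is moved to a nearby eigenvalue of a sufficiently large ring. Since $R$ is at most the initial value of $\|\mathbf h\|$, (10) holds with $\bar t=(S-1)\theta_0$. ∎

### C. Gradient descent on a spiral

In the preceding examples the instance, including its time scale $\tau$, depends on $T$. For (7), a single function is slow at all times.

**Theorem 6.** *Let $\kappa\in(0,1)$ and $0<\gamma\le1/L$. There are a convex $L$-smooth function $F$ on $L^2(\mathbb R)$, minimized at the origin, and a sequence obeying (7), such that*

$$F(z_k)-\min F\ge c\,\frac{\|z_0\|^2}\gamma\,(1+k)^{-\sqrt{1-\kappa^2}}>0\qquad\text{for all }k\ge0.$$

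*Here $c$ depends only on $\kappa$ and $\gamma L$. The first $k$ steps can be realized in dimension $2k+2$.*

*Proof.* Scale so that $\gamma=1$. Put $\eta=1/L\ge1$ and

$$a=\sqrt{1-\kappa^2},\qquad b=\frac{1+a}2,\qquad\beta=\frac{1+a}\kappa=\frac\kappa{1-a}.$$

Let $\psi(\theta)\in L^2(\mathbb R)$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-\theta)^2}$. Then $\langle\psi(\theta),\psi(\theta')\rangle=e^{-(\theta-\theta')^2/2}$.

For $t\ge1$, let $v_t$ and $n_t$ be the values of $\psi$ and $\psi'$ at $\frac\kappa2\log t$. They are orthonormal, and $\dot v_t=\kappa n_t/(2t)$. Define

$$g_t=t^{-b}(v_t-\beta n_t).$$

For $t,t'\ge1$, with $x=\log(t/t')$,

$$\langle g_{t'},v_t\rangle=t^{-b}\,e^{bx}(1-bx)\,e^{-\kappa^2x^2/8}\le t^{-b}=\langle g_t,v_t\rangle.\tag{14}$$

Let $\mathcal C$ be the closed convex hull of $0$ and all the $g_t$. Set

$$F(z)=\max_{g\in\mathcal C}\big\{\langle g,z\rangle-\tfrac\eta2\|g\|^2\big\}.$$

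This function is convex and $L$-smooth, and $F\ge0=F(0)$. For $t\ge M\ge1$, put

$$h_t=\Big(\frac{2a}{1-a}\,t^{1-b}+2Mt^{-b}\Big)v_t,\qquad Z_t=h_t+\eta g_t.$$

By (14), $h_t$ lies in the normal cone of $\mathcal C$ at $g_t$. Hence the projection of $Z_t/\eta$ onto $\mathcal C$ is $g_t$, and

$$\nabla F(Z_t)=g_t,\qquad F(Z_t)\ge\langle g_t,h_t\rangle\ge\frac{2a}{1-a}\,t^{-a}.\tag{15}$$

Differentiation gives

$$\dot h_t+g_t=\kappa\,(1-M/t)\,t^{-b}(\beta v_t-n_t).$$

Consequently $\|\dot h_t+g_t\|=\kappa(1-M/t)\|g_t\|$.

For $t\ge M$ we also have $\|\ddot h_t\|+\|\dot g_t\|\le Ct^{-b-1}$. The constant $C$ depends only on $\kappa$, because $M/t\le1$ and $\|\psi''\|$ is constant. Since $\|g_t\|\ge t^{-b}$, Taylor's formula yields

$$\|Z_{t+1}-Z_t+g_t\|\le\Big(\kappa-\frac{\kappa M}t+\frac{C\eta}t\Big)\|g_t\|.$$

Choose $M=\max\{1,C\eta/\kappa\}$. Then $z_k=Z_{M+k}$ obeys (7). As $\|z_0\|$ depends only on $\kappa$ and $\eta$, (15) proves the bound. For the last assertion, restrict $F$ to the span of $z_j$ and $\nabla F(z_j)$ for $0\le j\le k$. ∎

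## VI. Conclusions and future work

Fluctuations of the link probabilities within $[p,1]$ lower the size-free exponent of convex allocation from $1$ to exactly $2\sqrt p/(1+p)$, in the limit of small steps. The prisoner's dilemma rule attains this worst case, and anchoring at the initial holdings removes the loss. The same mechanism determines the worst-case rate of gradient descent with relative errors.

Two questions remain open. Our network examples use vector-valued states, and the consensus example also uses matrix weights, so the optimal exponents for scalar states may be larger. For random links with $\Delta Ld$ bounded away from zero, we do not know whether the smaller exponent in Theorem 1(ii) can be improved to $a(r)$.
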